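\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{example}[theorem]{\indent Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

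\begin{document}

\title{\bf On Noise-Induced Exponential Instability of Open-Loop Equilibria in
Time-Inconsistent Indefinite Linear-Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Li, Ni and Zhang obtained the open-loop equilibrium of a
discrete-time time-inconsistent stochastic linear-quadratic problem from a
Riccati recursion that carries no definiteness constraint. We ask what this
equilibrium does over long horizons when definiteness is actually lost. The
system is time-invariant, mean-square stabilizable and of any dimension. Only
the control weight depends on the initial time, which covers quasi-hyperbolic
discounting, and the weights are shifted by a real parameter. Suppose that
multiplicative noise is present and that the data avoid a certain algebraic
hypersurface. Consider the parameter values at which the algebraic Riccati
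equation has no real stabilizing solution. At all but finitely many of them,
every open-loop equilibrium starting outside a proper subspace has a terminal
second moment that grows exponentially with the horizon. At almost every other
value the equilibrium, when it exists, is exponentially stable uniformly in the
horizon. The same holds for all weights if the noise is control-independent with
an invertible coefficient, however small. Without noise the growth is at most
polynomial for almost every parameter value. In an explicit example the system
is stable, every self has a strictly convex cost and the feedback equilibrium is
stabilizing, yet the open-loop equilibrium has $\E X_N^2\ge 2^Nx^2/5$.

\section{Introduction}

We study the time-invariant system
\begin{equation}\label{sys}
X_{k+1}=(A_0X_k+B_0u_k)+\sum_{\nu=1}^d(A_\nu X_k+B_\nu u_k)w_k^\nu,
\qquad X_k\in\R^n,\quad u_k\in\R^m,
\end{equation}
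with the cost functionals
\begin{equation}\label{cost}
J(t,x;u)=\sum_{k=t}^{N-1}\E\big[X_k^TQX_k+u_k^TR_{t,k}u_k\big]
+\E\big[X_N^TGX_N\big],\qquad X_t=x .
\end{equation}
The weights are symmetric and may be indefinite. The current control weight
$R_{k,k}=R$ is constant, and the weights $R_{t,k}$, $k>t$, are arbitrary. Put
$w^0_k=1$. The noise $w_k$ is $\cF_k$-measurable with
$\E[w_k^\nu w_k^{\nu'}|\cF_{k-1}]=\delta_{\nu\nu'}$ for $0\le\nu,\nu'\le d$, and
$\cF_{-1}$ is trivial. Each $u_k$ is square integrable and
$\cF_{k-1}$-measurable.

\textbf{Problem (LQ).} Given $N$ and $X_0=x$, find an \emph{open-loop
equilibrium}: a control $u$, with state $X$, such that for each $k$ no change of
$u_k$ alone lowers $J(k,X_k;u)$.

Quasi-hyperbolic discounting $1,\beta\delta,\beta\delta^2,\dots$ fits this form.
One rescales $(X_k,u_k)$ by $\delta^{k/2}$, divides the cost by $\beta$, and
notes that the weight on the current state affects no decision.

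For $d=1$, Li, Ni and Zhang \cite[Section 2]{LNZ} obtain the equilibrium from a
generalized difference Riccati equation (GDRE). It is the equation of indefinite
linear-quadratic (LQ) optimal control \cite{ACZ} with one change: the constraint
$R+\sum_\nu B_\nu^TPB_\nu\ge0$ is absent. A sign condition is imposed on a
separate linear equation instead. The recursion may therefore keep producing
equilibria after it has stopped producing optimal controls. What do these
equilibria do to the system as $N$ grows? An example suggests the answer.

\begin{example}\label{ex1}\rm
Let $X_{k+1}=(\frac34X_k+u_k)+(-\frac14X_k+u_k)w_k$, which is mean-square stable
for $u=0$. With $\ell_k=\frac54X_k^2-2u_k^2$, take the present-biased cost
\[
J(t,x;u)=\E\ell_t+\frac12\Big(\sum_{k=t+1}^{N-1}\E\ell_k+4\,\E X_N^2\Big).
\]
Compare the open-loop equilibrium with the linear feedback equilibrium of
\cite[Section 3]{LNZ}.
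\end{example}

\emph{Solution.} Completing squares gives
\[
J(t,x;u)=\E\Big[\tfrac{15}8x^2+xu_t+\sum_{k>t}(u_k+\tfrac12X_k)^2+X_N^2\Big],
\]
so every self has a strictly convex cost. Both equilibria are unique and have the
form $u_k=-(\frac14+\frac1{2W_j})X_k$ with $j=N-1-k$ and $W_0=2$. Thus
$\E X_{k+1}^2=\frac12(1+W_j^{-2})\E X_k^2$. The equations of \cite{LNZ} reduce to
\[
\text{feedback:}\quad W_{j+1}=\frac{W_j}2+\frac18+\frac1{2W_j^2},\qquad\qquad
\text{open-loop:}\quad W_{j+1}=\frac12\Big(W_j-\frac1{W_j}\Big).
\]
In the feedback case $W_j>1.06$ by the arithmetic-geometric mean inequality, so
$\E X_k^2\le0.95^kx^2$. The open-loop recursion is Newton's method for
$W^2+1=0$, with the classical solution $W_j=\cot(2^j\theta)$,
$\theta=\arctan\frac12$. It never reaches $0$, because its terms are rational
and the preimages of $\pm1$ are not. Therefore
\[
\E X_N^2=x^2\prod_{j<N}\frac1{2\cos^2(2^j\theta)}
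=\frac{2^N\sin^2\theta}{\sin^2(2^N\theta)}\,x^2\ \ge\ \frac{2^N}5\,x^2 .
\]
\hfill$\square$

Time-consistent planning goes back to Strotz \cite{Strotz}. Open-loop equilibria
of LQ problems were developed in continuous time in \cite{HJZ,Yong} and in
discrete time in \cite{LNZ,NZK,NLZK}, on a fixed horizon. The asymptotic theory
of indefinite stochastic Riccati equations \cite{ACMZ,QZ} and the stochastic
turnpike theorems \cite{SWY,HLWX} concern optimal controls, and hence convex
problems. Chen, Li and Wang \cite{CLW} recently treated time-inconsistent LQ
control on an infinite horizon, for closed-loop equilibria and positive definite
costs. I know of no earlier result on the growth of the equilibria in the regime
of Example \ref{ex1}.

This paper shows that the example is typical. We assume stabilizability and shift
the weights by a real parameter $\lambda$. Up to a finite set, the values of
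$\lambda$ without a real stabilizing solution of the algebraic Riccati equation
form finitely many intervals. On them the equation has a distinguished non-real
solution. There are two main results.
\begin{itemize}
\item If this solution is an attracting fixed point of the recursion, then every
equilibrium starting outside a proper subspace grows exponentially with $N$.
Moreover, nearby values of $\lambda$ at which existence fails are spaced
exponentially closely (Theorem \ref{main}).
\item For all $n,m,d\ge1$ and all data outside an algebraic hypersurface, the
solution is attracting for all but finitely many $\lambda$. The same holds for
all weights if one noise channel is control-independent and has an invertible
coefficient (Theorem \ref{attr}).
\end{itemize}
Noise is essential: for $d=0$ the growth is at most polynomial for almost every
$\lambda$.

Several ideas come from spectral theory on trees, where Green functions satisfy
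recursions resembling the GDRE. Finite band structure is proved there in
\cite{KLW,ABS}, and the use of algebraicity below follows \cite{ABS}. That
branching produces contraction in the upper half-plane is the idea of \cite{FHS}.
Lemma \ref{res} adapts the usual analysis of unimodular eigenvalues of positive
maps \cite{EH}. The main new steps are a convergence estimate at exponentially
small distance from the real axis (Lemma \ref{local}) and the genericity proof.
Both must allow the limit to have a singular imaginary part.

Section 2 constructs the non-real solution. Sections 3 and 4 contain the two main
theorems. Section 5 makes comparisons with noise-free systems and with optimal
control, Section 6 gives examples, and Section 7 concludes. The two longer proofs
are in the Appendix.

\section{Open-loop equilibria and the unconstrained GDRE}

Replace $Q$ and $R=R_{k,k}$ by $Q_\lambda=Q+\sigma\lambda I$ and
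$R_\lambda=R+\lambda I$. The following is assumed throughout.

\textbf{(H)} Either $\sigma=0$ and (\ref{sys}) is mean-square stable for $u=0$, or
$\sigma=1$ and (\ref{sys}) is mean-square stabilizable.

Write $\|\zeta\|=(\E|\zeta|^2)^{1/2}$, $\C^+=\{\im\lambda>0\}$, and $\rho$ for
spectral radius. Constants $C$ never depend on $N$. A \emph{path} $z=(X,u)$ is a
solution of (\ref{sys}) with deterministic $X_0$, complex values being allowed.
We write $z_k$ for the column $(X_k;u_k)$, and $X^y$ for the state of a second
path $y$. With $M_\lambda=\diag(Q_\lambda,R_\lambda)$, define the bilinear forms
\[
q_\lambda(y,z)=\sum_{k<N}\E[y_k^TM_\lambda z_k]+\E[(X^y_N)^TGX_N],\qquad
e(y,z)=\sum_{k<N}\E[y_k^T\diag(\sigma I,I)z_k].
\]
Thus $q_\lambda=q_0+\lambda e$. In either case of (H),
\begin{equation}\label{det}
|z|_N^2:=\sum_{k\le N}\|X_k\|^2+\sum_{k<N}\|u_k\|^2
\le C\big(|X_0|^2+e(\bar z,z)\big).
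\end{equation}
Call $z$ \emph{stationary} if $q_\lambda(y,z)=0$ for every path $y$ starting
from $0$.

For a complex symmetric matrix $P$, put $\Lambda_\nu=[A_\nu\ B_\nu]$ and
\begin{gather*}
\Pi(P)=\sum_{\nu=0}^d\Lambda_\nu^TP\Lambda_\nu,\qquad
W_\lambda(P)=R_\lambda+\sum_{\nu=0}^d B_\nu^TPB_\nu,\qquad
H(P)=\sum_{\nu=0}^d B_\nu^TPA_\nu,\\
K_\lambda(P)=-W_\lambda(P)^{-1}H(P),\qquad
\cR_\lambda(P)=Q_\lambda+\sum_{\nu=0}^d A_\nu^TPA_\nu-H(P)^TW_\lambda(P)^{-1}H(P).
\end{gather*}
Indexed by the time to go, the GDRE and the linear equation of \cite{LNZ} are
\[
P_{j+1}=\cR_\lambda(P_j),\qquad S_{j+1}=Q_\lambda+\sum_\nu A_\nu^TS_jA_\nu,
\qquad P_0=S_0=G.
\]
The next lemma restates the characterization in \cite{LNZ}.

\begin{lemma}\label{eq}
For real $\lambda$, a real path is an open-loop equilibrium if and only if it is
stationary and $W_\lambda(S_j)\ge0$ for all $j<N$.
\end{lemma}

\emph{Proof}. Add $v$ to $u_k$, and let $y$ be the resulting change of the path.
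Then $J(k,X_k;\cdot)$ changes by $2q_\lambda(y,z)+\E[v^TW_\lambda(S_{N-1-k})v]$.
Such $y$ span the paths starting from $0$. \hfill$\square$

The matrices $W_\lambda(S_j)$ increase with $\lambda$. By (H), they are all
nonnegative exactly when $\lambda\ge\lambda_c$, for some finite $\lambda_c$.

Suppose that $W=W_\lambda(P)$ is invertible, and set $K=K_\lambda(P)$,
$L=[-K\ \ I]$ and $F_\nu=A_\nu+B_\nu K$. Then
\begin{equation}\label{sq}
M_\lambda+\Pi(P)=\diag(\cR_\lambda(P),0)+L^TWL .
\end{equation}
Let primes refer to a second such pair $(\lambda',P')$. Multiply both versions
of (\ref{sq}) by $(I;K')^T$ on the left and $(I;K)$ on the right, and subtract:
\begin{equation}\label{diff}
\cR_\lambda(P)-\cR_{\lambda'}(P')
=\sum_\nu F_\nu'^T(P-P')F_\nu+(\lambda-\lambda')(\sigma I+K'^TK).
\end{equation}

Call $\lambda$ \emph{regular} if every $W_\lambda(P_j)$ is invertible. Summing
(\ref{sq}) along two paths shows that the only stationary path from $x$ is then
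$u_k=K_\lambda(P_{N-1-k})X_k$. It also shows that this path satisfies
\begin{equation}\label{val}
q_\lambda(y,z)=(X^y_0)^TP_Nx\quad\text{for all paths }y,\qquad\qquad
x^*(\im P_N)x=(\im\lambda)\,e(\bar z,z).
\end{equation}
The second identity is the case $y=\bar z$ of the first. By induction on $N$,
every $\lambda\in\C^+$ is regular, with $\im P_N\ge0$ and
$\im W_\lambda(P_N)\ge(\im\lambda)I$. Since $P_N(\lambda)$ is rational, all but
countably many real $\lambda$ are regular. \emph{For regular
$\lambda\ge\lambda_c$, Problem (LQ) has exactly one equilibrium for every $N$ and
$x$.}

A solution of the algebraic Riccati equation $P=\cR_\lambda(P)$ is
\emph{stabilizing} if $W_\lambda(P)$ is invertible and the closed loop
$X_{k+1}=\sum_\nu w_k^\nu F_\nu X_k$ is mean-square stable. No sign is required
of $W_\lambda(P)$. The derivative of $\cR_\lambda$ at a solution is the map
\[
\cD(\Delta)=\sum_\nu F_\nu^T\Delta F_\nu
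\]
on complex symmetric matrices. If $\Psi_{k,l}$ is the transition matrix of the
closed loop from time $k$ to time $l$, then
$\cD^{l}(\Delta)=\E[\Psi_{0,l}^T\Delta\Psi_{0,l}]$. So $\rho(\cD)<1$ at a
stabilizing solution.

\begin{proposition}\label{band}
(i) On $\C^+$, $P_N(\lambda)$ converges locally uniformly to the unique
stabilizing solution $Z(\lambda)$. On bounded subsets of $\C^+$ we have
$|P_N|\le C/\im\lambda$, and the stationary path from $x$ has
$|z|_N\le C|x|/\im\lambda$.

(ii) There is a finite set $\cE\subset\R$ such that $Z$ extends holomorphically
across $\R\setminus\cE$, with $W_\lambda(Z)$ invertible, and such that on each
component of $\R\setminus\cE$ the matrix $Y(\lambda)=\im Z(\lambda)\ge0$ vanishes
everywhere or nowhere. Let $\cD_\lambda$ be the derivative of $\cR_\lambda$ at
$Z(\lambda)$. A given $\omega$ with $|\omega|=1$ is an eigenvalue of
$\cD_\lambda$ for only finitely many $\lambda$.

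(iii) For $\lambda\in\R\setminus\cE$, the closed loop of $Z(\lambda)$ satisfies
$\sum_\nu F_\nu^*YF_\nu=Y$. It is mean-square bounded, and it is mean-square
stable on the invariant subspace $\ker Y$. A real stabilizing solution exists if
and only if $Y(\lambda)=0$.
\end{proposition}

\emph{Proof}. (i) Let $|x|=1$ and $b=(1+|\lambda|)/\im\lambda$. In (\ref{val}),
generate $y$ by a fixed stabilizing gain. This gives
$|P_Nx|\le C(1+|\lambda|)|z|_N$. Then (\ref{det}) and (\ref{val}) give
$|z|_N^2\le C(1+b|z|_N)$, so $|z|_N\le Cb$. Both bounds follow.

The same estimate from time $k$ shows that $T_k=\sum_{l\ge k}\|X_l\|^2$ is at
most $(Cb)^2\|X_k\|^2$. Hence $T_{k+1}\le\theta^2T_k$ with
$\theta^2=1-(Cb)^{-2}$, and $\|X_k\|\le Cb\,\theta^k$. Iterating (\ref{diff}) now
gives $|P_{N+1}-P_N|\le(Cb)^2\theta^{2N}|P_1-G|$. So $P_N$ converges locally
uniformly to a solution $Z$. Letting $N\to\infty$ with $k$ fixed shows that $Z$
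is stabilizing. Two stabilizing solutions coincide, by iterating (\ref{diff}).

(ii) If $p$ elements of a field extension satisfy $p$ polynomial equations with
nonzero Jacobian determinant, they are algebraic over the ground field
\cite[Chapter VIII, \S5]{Lang}. Apply this to
$\det W_\lambda(Z)\,(Z-\cR_\lambda(Z))=0$ over $\C(\lambda)$. As
$\rho(\cD_\lambda)<1$ on $\C^+$, the entries of $Z$ are algebraic functions. An
algebraic function extends across all but finitely many real points, and has
finitely many zeros unless it vanishes identically. Use this for $Z$,
$\det W_\lambda(Z)$ and $\det(\omega-\cD_\lambda)$, the last two having no zeros
in $\C^+$. On each resulting interval use it also for
$Z(\lambda)-\overline{Z(\bar\lambda)}$, and enlarge $\cE$ accordingly.

(iii) Identity (\ref{diff}) with $(\lambda',P')=(\bar\lambda,\bar Z)$ reads
\begin{equation}\label{imz}
\im Z=\sum_\nu F_\nu^*(\im Z)F_\nu+(\im\lambda)(\sigma I+K^*K).
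\end{equation}
For real $\lambda$ this is the stated identity, and it makes $\ker Y$ invariant.
In real coordinates with $Y=\diag(I_r,0)$ we therefore have
\begin{equation}\label{tri}
F_\nu=\begin{pmatrix}\hat F_\nu&0\\ *&\check F_\nu\end{pmatrix},
\qquad\sum_\nu\hat F_\nu^*\hat F_\nu=I_r .
\end{equation}
For real $x\in\ker Y$, analyticity gives $x^T\im Z(\lambda+\ii\eta)x=O(\eta)$. By
(\ref{imz}), the closed-loop path of $Z(\lambda+\ii\eta)$ from $x$ has
$e(\bar z,z)\le C$ for all $N$ and small $\eta$. Let $\eta\downarrow0$ and use
(\ref{det}). It follows that the system $(\check F_\nu)$ is mean-square stable.
The system $(\hat F_\nu)$ preserves second moments, so the closed loop is
mean-square bounded.

If $Y=0$, then $Z$ is real and stabilizing. Conversely, if $Z'$ is real and
stabilizing, iterating (\ref{diff}) gives
$Z-Z'=\E[\Psi_{0,l}'^T(Z-Z')\Psi_{0,l}]\to0$. \hfill$\square$

Split $\R\setminus\cE$ into
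\[
\Gamma=\{\lambda:Y(\lambda)=0\},\qquad\Sigma=\{\lambda:Y(\lambda)\ne0\}.
\]
Both are finite unions of open intervals and do not depend on $G$. Call
$\lambda\in\R\setminus\cE$ \emph{attracting} if $\rho(\cD_\lambda)<1$. Every
point of $\Gamma$ is attracting.

\section{Exponential instability}

\begin{theorem}\label{main}
Assume (H), and let $G$ be any real symmetric matrix.

(i) Let $\lambda\in\Sigma$ be attracting. There are $\gamma>1$ and $C>0$ such
that, for all $N$ and $x$, every open-loop equilibrium from $x$ satisfies
\[
\E|X_N|^2\ \ge\ C^{-1}\gamma^N\,x^TY(\lambda)x-C|x|^2 .
\]

(ii) Let $\lambda\in\Sigma$ be attracting. There are $\gamma>1$ and an open
interval $\mathcal I\ni\lambda$ with the following property for all large $N$.
Every subinterval of $\mathcal I$ of length $\gamma^{-N}$ contains a parameter
value at which Problem (LQ) has no equilibrium for any $x$ outside a proper
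subspace.

(iii) For almost every $\lambda\in\Gamma$ there are $\theta<1$ and $C$ such that
every open-loop equilibrium satisfies $\E|X_k|^2\le C\theta^k|x|^2$ for all
$0\le k\le N$.
\end{theorem}

The proof of Proposition \ref{band} controls $P_N$ only at polynomially small
distances from the real axis. At attracting points much more is true.

\begin{lemma}\label{local}
Let $\lambda_0$ be attracting. There are $\gamma>1$, $\delta>0$ and $C$ such that
\[
|P_N(\lambda)-Z(\lambda)|\le C\gamma^{-N}\qquad\text{whenever }\
|\lambda-\lambda_0|\le\delta,\ \ \im\lambda\ge\gamma^{-N}.
\]
\end{lemma}

\emph{Proof}. See Appendix A. \hfill$\square$

For real $x$ put $h_N(\lambda)=x^TP_N(\lambda)x$. The next lemma carries
information from $\C^+$ to real equilibria.

\begin{lemma}\label{energy}
Let $\lambda$ be real, regular or not, and let $z$ be a real stationary path from
$x$. Then $\im h_N(\lambda+\ii\eta)\le\eta\,e(z,z)$ for all $\eta>0$.
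\end{lemma}

\emph{Proof}. Let $y$ be the stationary path from $x$ for $\lambda+\ii\eta$. By
(\ref{val}) and the stationarity of $z$,
\[
h_N(\lambda+\ii\eta)=q_\lambda(z,y)+\ii\eta\,e(z,y)=q_\lambda(z,z)+\ii\eta\,e(z,y).
\]
Taking imaginary parts gives $e(\bar y,y)=\re e(z,y)$. The Cauchy--Schwarz
inequality yields $e(\bar y,y)\le e(z,z)$. \hfill$\square$

The function $h_N$ is real rational with $\im h_N\ge0$ on $\C^+$. Hence
\begin{equation}\label{pf}
h_N(\lambda)=a+b\lambda+\sum_j\frac{c_j}{t_j-\lambda},\qquad
a,t_j\in\R,\quad b\ge0,\quad c_j>0 .
\end{equation}
Given a bounded open interval $\mathcal I$, write $h_N=g_N+p_N$, where $p_N$
collects the terms with $t_j\in\mathcal I$. Let $\mu_N$ be the sum of their
coefficients $c_j$. Since $h_N(\ii)$ is bounded, $\mu_N$ is bounded and the $g_N$
are locally uniformly bounded on $(\C\setminus\R)\cup\mathcal I$. Boole's identity
\cite[Proposition 2.6]{AW} states that
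\begin{equation}\label{boole}
\operatorname{meas}\{\lambda\in\R:|p_N(\lambda)|>s\}=2\mu_N/s,\qquad s>0 .
\end{equation}

\textbf{Proof of Theorem \ref{main}.} (i) Lemmas \ref{local} and \ref{energy}
with $\eta=\gamma^{-N}$ give, for large $N$,
\begin{equation}\label{big}
e(z,z)\ge\gamma^Nx^TYx-C|x|^2 .
\end{equation}
It remains to pass to the terminal state. Let $W,K,L$ belong to $Z=Z(\lambda)$,
and put $v_k=u_k-KX_k$. For a path $y$ from $0$, summing (\ref{sq}) with $P=Z$
gives
\[
0=q_\lambda(y,z)=\sum_{k<N}\E[(Ly_k)^TWv_k]+\E[(X_N^y)^T(G-Z)X_N].
\]
Choose $Ly_k=\overline{Wv_k}$ at one time $k$ and $Ly_j=0$ at all other times.
The closed loop is mean-square bounded, so $\|X_N^y\|\le C\|Wv_k\|$, and hence
$\|v_k\|\le C\|X_N\|$. Using boundedness again, $\|z_k\|\le C(|x|+N\|X_N\|)$.
Thus $e(z,z)\le CN^3(|x|^2+\|X_N\|^2)$. Combine this with (\ref{big}), decrease
$\gamma$, and enlarge $C$ to cover small $N$.

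(ii) Fix $x$ and a small interval $\mathcal I\ni\lambda$ on which $x^TYx$ is
bounded away from $0$. Put $\eta=\gamma^{-N}$, with $\gamma$ from Lemma
\ref{local}. If $h_N$ has no pole within $3\eta$ of a point $s\in\mathcal I$, then
(\ref{pf}) gives
\[
\im h_N(s+\ii\eta)\le\tfrac23\im h_N(s+3\ii\eta).
\]
By Lemma \ref{local}, both imaginary parts tend to $x^TY(s)x$ uniformly on
$\mathcal I$. So for large $N$ every $s\in\mathcal I$ is within $3\gamma^{-N}$ of
a pole. At a pole, Lemma \ref{energy} excludes a stationary path from $x$. The
initial states that admit one form a subspace, which is therefore proper.
Decreasing $\gamma$ gives (ii).

(iii) Let $\mathcal I\subset\Gamma$ be a small interval on which Lemma
\ref{local} applies. Since $Z$ is real on $\Gamma$, we have
$\im h_N(s+\ii\gamma^{-N})\le C\gamma^{-N}$ for $s\in\mathcal I$. Integrating in
$s$ gives $\mu_N\le C\gamma^{-N}$. By (\ref{boole}) and the Borel--Cantelli
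lemma, $p_N\to0$ almost everywhere. Also $g_N\to x^TZx$ on $\C^+$, and hence on
$\mathcal I$ by Vitali's theorem. By polarization, $P_N(\lambda)\to Z(\lambda)$
for almost every $\lambda\in\Gamma$.

For such a regular $\lambda$, the gains $K_\lambda(P_j)$ converge to a
stabilizing gain. A quadratic Lyapunov function of the limit decreases in mean by
a fixed factor at every step, except for a bounded number of final steps. Those
steps use a fixed finite set of gains. \hfill$\square$

\section{Noise makes the non-real solution attracting}

\begin{theorem}\label{attr}
Assume (H) and $d\ge1$. All but finitely many real $\lambda$ are attracting in
each of the following cases.

(a) The data $(A_\nu,B_\nu,Q,R)$ lie outside the zero set of a certain nonzero
polynomial, which depends only on $n$, $m$ and $d$.

(b) There are real numbers $s_0,\dots,s_d$ such that $\sum_\nu s_\nu B_\nu=0$ and
$A_*=\sum_\nu s_\nu A_\nu$ is invertible. Here $Q$ and $R$ are arbitrary.
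\end{theorem}

Case (b) includes every system with a noise term $A_\nu X_kw_k^\nu$ in which
$A_\nu$ is invertible and the control does not appear. For real weights, call a
complex symmetric solution $Z$ of the algebraic Riccati equation
\emph{admissible} if $Y=\im Z\ge0$ and its closed loop is mean-square stable on
$\ker Y$. Such a closed loop has the form (\ref{tri}) and is mean-square bounded.
By Proposition \ref{band}, $Z(\lambda)$ is admissible for
$\lambda\in\R\setminus\cE$.

\begin{lemma}\label{res}
Let $Z$ be admissible with $\rho(\cD)\ge1$. Then $r\ge1$, and $\cD$ has an
eigenvalue $\omega$ with $|\omega|=1$. Moreover, there are an $r\times r$ matrix
$\hat\Delta$ and a subspace $\mathcal S\ne0$ of $\C^r$, invariant under all
$\hat F_\nu$, such that
\[
|\hat\Delta x|=|x|,\qquad
\hat\Delta\hat F_\nu x=\omega\,\overline{\hat F_\nu}\,\hat\Delta x
\qquad(x\in\mathcal S,\ 0\le\nu\le d).
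\]
\end{lemma}

\emph{Proof}. Let $\cD(\Delta)=\omega\Delta$ with $\Delta\ne0$ and
$|\omega|\ge1$. From $\omega^l\Delta=\E[\Psi_{0,l}^T\Delta\Psi_{0,l}]$ we see that
$|\omega|=1$ and that $\Delta$ vanishes on $\ker Y$. So
$\Delta=\diag(\hat\Delta,0)$. Normalize $\hat\Delta$ to have operator norm $1$,
and let $\mathcal S=\ker(I-\hat\Delta^*\hat\Delta)$. The column
$V=(\hat F_0;\dots;\hat F_d)$ and its conjugate $\bar V$ are isometries, and
\[
\bar V^*(I\otimes\hat\Delta)Vx=\omega\hat\Delta x .
\]
For $x\in\mathcal S$ the right side has norm $|x|$, so no factor on the left
decreases the norm. Hence every $\hat F_\nu x$ lies in $\mathcal S$, and
$(I\otimes\hat\Delta)Vx$ lies in the range of $\bar V$. It therefore equals
$\omega\bar V\hat\Delta x$. \hfill$\square$

\textbf{Proof of Theorem \ref{attr}.} For (a), see Appendix B. For (b), let
$\lambda\notin\cE$ be non-attracting and apply Lemma \ref{res}. Since
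$\sum_\nu s_\nu F_\nu=A_*$, the matrix $\hat A=\sum_\nu s_\nu\hat F_\nu$ is real,
and its eigenvalues are eigenvalues of $A_*$. Take $0\ne x\in\mathcal S$ with
$\hat Ax=\alpha x$. Then $\hat A\hat\Delta x=(\alpha/\omega)\hat\Delta x$, so
$\omega$ is a ratio of two eigenvalues of $A_*$. These ratios form a finite set
independent of $\lambda$, and Proposition \ref{band}(ii) applies. \hfill$\square$

Combining Theorems \ref{main} and \ref{attr} answers the question of the
Introduction.

\begin{corollary}\label{cor}
Assume (H), $d\ge1$, and (a) or (b). For almost every $\lambda\ge\lambda_c$, the
open-loop equilibrium exists and is unique for all $N$ and $x$, and these three
statements are equivalent.

(i) The algebraic Riccati equation has no real stabilizing solution.

(ii) For some $x$, $\E|X_N|^2$ does not tend to $0$ as $N\to\infty$.

(iii) For all $x$ outside a proper subspace,
$\liminf_{N}N^{-1}\log\E|X_N|^2>0$.
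\end{corollary}

\section{Comparison}

We first compare noisy and noise-free systems. The number of noise channels
limits the rate of growth.

\begin{proposition}\label{upper}
Assume (H), let $d\ge0$, and put $m_N=m\sum_{k<N}(d+1)^k$. For almost every real
$\lambda$ there is $C$ such that every open-loop equilibrium satisfies
$|z|_N^2\le CN^6m_N|x|^2$ for all $N\ge1$.
\end{proposition}

\emph{Proof}. The matrix $P_N$ does not depend on the law of the noise. We may
therefore compute it with independent $w_k$ taking $d+1$ values, in their own
filtration. The controls then form a space of dimension $m_N$. Stationarity is a
linear system on this space whose determinant is a polynomial of degree $m_N$ in
$\lambda$. So $h_N$ has at most $m_N$ poles. It is nondecreasing between them,
whence
\[
\int_\R\frac{h_N'}{1+h_N^2}\,d\lambda\le\pi(m_N+1).
\]
Apply the Borel--Cantelli lemma to this bound and to (\ref{boole}). For almost
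every $\lambda$ and all large $N$ we get $h_N'\le N^2m_N(1+h_N^2)$ and
$|h_N|\le2N^2$. At regular real $\lambda$, (\ref{val}) gives
$h_N'(\lambda)=e(z,z)$. Let $x$ run over a basis and use (\ref{det}).
\hfill$\square$

For $d=0$ the bound is $CN^7|x|^2$. The proof also shows that, for each $N$,
existence then fails for at most $mN$ values $\lambda\ge\lambda_c$. So the
phenomena in parts (i) and (ii) of Theorem \ref{main} are both caused by the
noise.

We next compare equilibria with optimal controls. Let $\sigma=0$, and let
$q^\infty_\lambda$ be the form $q_\lambda$ with $N=\infty$ and no terminal term.
Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of
$-q_0^\infty(y,y)$ over real paths from $0$ with $\sum_k\|u_k\|^2=1$. The
time-consistent infinite-horizon problem with weights $(Q,R_\lambda)$ is convex
exactly when $\lambda\ge\lambda_+$.

\begin{proposition}\label{single}
Let the system be mean-square stable, with $\sigma=0$ and $m=1$. Then $\Sigma$
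and $(\lambda_-,\lambda_+)$ differ by a finite set, and
$\lambda_c\ge\lambda_-$.
\end{proposition}

\emph{Proof}. For $\lambda\in\Gamma$ and a real path $y$ from $0$, (\ref{sq})
gives $q_\lambda^\infty(y,y)=W\sum_k\|Ly_k\|^2$ with $W$ a real number. This form
has one sign, so $\lambda\notin(\lambda_-,\lambda_+)$.

Now let $\lambda\notin\cE$ be at distance $c>0$ from $[\lambda_-,\lambda_+]$. Let
$z=(X,u)$ be the closed-loop path of $Z(\lambda+\ii\eta)$ from a real $x$. Let
$z^0$ be the uncontrolled path from $x$, and put $y=z-z^0$. By (\ref{sq}),
$q^\infty_{\lambda+\ii\eta}(\bar y,z)=0$. Hence
\[
c\sum_k\|u_k\|^2\le|q^\infty_{\lambda+\ii\eta}(\bar y,y)|
=|q^\infty_{\lambda+\ii\eta}(\bar y,z^0)|\le C\Big(\sum_k\|u_k\|^2\Big)^{1/2}.
\]
By (\ref{imz}), $x^T\im Z(\lambda+\ii\eta)x=\eta\sum_k\|u_k\|^2\to0$ as
$\eta\downarrow0$. So $\lambda\in\Gamma$.

Finally, $W_\lambda(S_j)$ tends to the value of $q^\infty_\lambda$ on the unit
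impulse, which gives $\lambda_c\ge\lambda_-$. \hfill$\square$

Thus, for a stable single-input system satisfying (a) or (b), Theorem
\ref{main}(i) applies at all but finitely many points of
$[\lambda_c,\lambda_+)$. This is the whole range in which the equilibrium sign
condition of \cite{LNZ} holds for every horizon while the infinite-horizon
optimal control problem is not convex.

\section{Examples}

\begin{example}\rm
Let $n=m=d=1$ and $(B_0,B_1)\ne0$. Put
\[
\kappa=\frac{(A_0B_1-A_1B_0)^2}{B_0^2+B_1^2},\qquad
\tau=\frac{(A_0B_0+A_1B_1)^2}{B_0^2+B_1^2}.
\]
Stabilizability means $\kappa<1$, and condition (b) means $\kappa>0$. In the
variable $W=W_\lambda(P)$ the GDRE is $W\mapsto\kappa W+c-\tau R_\lambda^2/W$ with
a real constant $c$. For $\lambda\in\Sigma$, let $\phi=\arg W_\lambda(Z)$. The
multiplier at this fixed point is $\omega=\kappa+(1-\kappa)e^{-2\ii\phi}$, so
\[
|\omega|^2=1-4\kappa(1-\kappa)\sin^2\phi .
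\]
Hence in this case (b) is also necessary for a point of $\Sigma$ to be
attracting.

The rate can be made explicit. The unit vector $V=(F_0;F_1)$ has $V^TV=\omega$, so
$|V^Tf|^2\le\frac12(1+|\omega|)|f|^2$ for real $f$. Apply this in (\ref{diff}),
with $f$ the closed-loop coefficients of $P_j$, and multiply over $j<N$. For
regular $\lambda\in\Sigma$ with $\lambda\ge\lambda_c$, the result is
\[
\E X_N^2\ge\Big(\frac2{1+|\omega|}\Big)^N\frac{Y^2}{|G-Z|^2}\,x^2 .
\]
In Example \ref{ex1}, vary the current control weight by taking $\sigma=0$ and
$R_{k,k}=\lambda$. Then $\Sigma=(-10,-\frac{10}9)$ up to a finite set,
$\lambda_c=-\frac{10}3$, and $\omega=0$ at $\lambda=-2$. Rates arbitrarily close
to $2$ thus occur on intervals of $\lambda$. For $d=1$, the base $d+1$ in
Proposition \ref{upper} cannot be lowered.
\end{example}

\begin{example}\rm
Let $X_{k+1}=AX_k+Bu_k+\varepsilon X_kw_k$ be mean-square stable, with $m=1$ and
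any $n$. Take $Q\le0$, $G=0$, $\sigma=0$ and $R_{k,k}=\lambda$. Then $\lambda_c$
and $\lambda_+$ are the squared $H_2$ and $H_\infty$ norms of the map
$u\mapsto(-Q)^{1/2}X$. If they are equal, the nonnegative form
$q^\infty_{\lambda_+}$ vanishes on every input supported at a single time, and
hence identically. So $\lambda_c<\lambda_+$ unless the map is a multiple of an
isometry.

For every $\varepsilon\ne0$ condition (b) holds. For all but countably many
$\lambda$ between the two squared norms, the equilibrium exists for all $N$ and
grows exponentially from every $x$ outside a proper subspace. For
$\varepsilon=0$ it grows at most polynomially for almost every such $\lambda$.
\end{example}

\section{Conclusion}

Removing the definiteness constraint from the GDRE yields additional open-loop
equilibria. Under (H), for generic noisy data and almost every shift of the
weights, these equilibria are either uniformly stable or exponentially unstable.
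The alternative is decided by whether a real stabilizing solution exists. Two
questions remain open: the exact growth rate in higher dimension, and the
behaviour of the nonsymmetric GDREs of \cite{LNZ}, which arise when the state
weights also depend on the initial time.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{local}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $Z_0=Z(\lambda_0)$, and let $Y$, $K$, $W$, $\cD$, $\Psi_{j,l}$ belong to $Z_0$.
We use the coordinates of (\ref{tri}), which affects only constants. In this
appendix, $\zeta'$ and $\zeta''$ denote the first $r$ and the last $n-r$
components of a vector $\zeta$.

\emph{Claim.} For every $\epsilon\in(0,1)$ there is $\delta>0$ such that
$|P_N(\lambda)-Z_0|\le\epsilon$ whenever $N\ge1/\delta$,
$|\lambda-\lambda_0|\le\delta$ and $\im\lambda\ge e^{-\delta N}$.

The claim implies the lemma. Since $\rho(\cD)<1$, in a suitable norm there is a
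ball about $Z_0$ that $\cR_\lambda$ maps into itself with Lipschitz constant
$\theta<1$, for all complex $\lambda$ near $\lambda_0$. Its fixed point there is
$Z(\lambda)$. For large $N$ and $\im\lambda\ge e^{-\delta N/2}$, the claim places
$P_{\lceil N/2\rceil}$ in this ball. Then $|P_N-Z(\lambda)|\le C\theta^{N/2}$. Take
$\gamma=\min(e^{\delta/2},\theta^{-1/2})$, and enlarge $C$ for small $N$.

Suppose that the claim fails for some $\epsilon$. Along a sequence $\delta\to0$
there are then $N$ and $\lambda$ as in the claim, and unit vectors $x\in\C^n$,
with $|(P_N-Z_0)x|>\epsilon$. The symbol $o(\cdot)$ refers to this sequence, and
to the norm $\|\cdot\|$ for random vectors. Constants may depend on $\epsilon$.
Let $z$ be the stationary path from $x$, and put
\[
\xi_j=(P_{N-j}-Z_0)X_j,\qquad
\chi_j=(P_{N-j}-\bar Z_0)X_j=\xi_j+2\ii YX_j,\qquad
f_j=\E[X_j^*(\im P_{N-j})X_j].
\]
By (\ref{val}), $f_j$ is nonnegative and nonincreasing in $j$. By definition,
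\begin{equation}\label{A1}
f_j=\|X_j'\|^2+\im\E[X_j^*\xi_j].
\end{equation}

\emph{Step 1: a long interval without growth.} Let $k$ maximize
$e^{-\sqrt\delta\,j}\|\xi_j\|$ over $0\le j\le N$, and put
$\mu=\|\xi_k\|\ge\epsilon$. Proposition \ref{band}(i) gives
$\epsilon e^{\sqrt\delta\,k}\le\mu\le Ce^{2\delta N}$. As $N\ge1/\delta$, this
forces $k\le C\sqrt\delta\,N$. With $T=\lfloor\delta^{-1/4}\rfloor$ we thus have
$k+T\le N$ for small $\delta$, and
\begin{equation}\label{A2}
\|\xi_j\|\le(1+o(1))\mu,\qquad0\le j\le k+T .
\end{equation}

\emph{Step 2: the path is $O(\mu)$.} Let $j<k+T$, $P=P_{N-1-j}$ and
$v_j=u_j-KX_j$. The equation $W_\lambda(P)u_j+H(P)X_j=0$ can be written as
\[
Wv_j+(\lambda-\lambda_0)u_j+\sum_\nu B_\nu^T(P-Z_0)\Lambda_\nu z_j=0 .
\]
Here $(P-Z_0)\Lambda_\nu z_j=\E[w_j^\nu\xi_{j+1}|\cF_{j-1}]$. Therefore
$\|v_j\|\le C(\mu+\delta\|X_j\|)$.

Let $a=\max_{j\le k+T}\|X_j\|$. We have $f_j\le f_0\le C+\|\xi_0\|\le C\mu^2$, so
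(\ref{A1}) and (\ref{A2}) give $\|X_j'\|^2\le C\mu^2+2\mu a$. By (\ref{tri}), $X''$
is the state of a mean-square stable system driven by $X'$ and $v$. Hence
$a\le C(\mu+\sqrt{\mu a}+\delta a)$, and so $a\le C\mu$. It follows that
$\|u_j\|\le C\mu$ for $j<k+T$ and $\|\chi_j\|\le C_1\mu$ for $j\le k+T$, with some
constant $C_1$.

\emph{Step 3: backward equations.} Apply (\ref{diff}) to $X_j$, with
$(\lambda_0,Z_0)$ as the second pair. This gives
$\xi_j=\E[\Psi_{j,j+1}^T\xi_{j+1}|\cF_{j-1}]+O(\delta\mu)$. The matrix $\bar Z_0$
also solves the Riccati equation at $\lambda_0$, so $\chi$ satisfies the same
relation with $\Psi^*$ in place of $\Psi^T$. The operator
$\zeta\mapsto\E[\Psi_{j,l}^T\zeta|\cF_{j-1}]$ is the transpose of
$\Psi_{j,l}:L^2(\cF_{j-1})\to L^2(\cF_{l-1})$, and these operators are uniformly
bounded. Since $\delta T\to0$, for $k\le j\le l\le k+T$ we obtain
\begin{equation}\label{A3}
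\xi_j=\E[\Psi_{j,l}^T\xi_l|\cF_{j-1}]+o(\mu),\qquad
\chi_j=\E[\Psi_{j,l}^*\chi_l|\cF_{j-1}]+o(\mu).
\end{equation}

Let $\hat\cD(\Theta)=\sum_\nu\hat F_\nu^T\Theta\hat F_\nu$. This is the restriction
of $\cD$ to the matrices $\diag(\Theta,0)$. So we can fix an integer $\tau$ such
that $\hat\cD^\tau$ has norm at most $1/(2C_1)$. From now on $l=k+\tau$.

Take the last $n-r$ components of (\ref{A3}), with end time $k+T$. The stability
of $(\check F_\nu)$ gives $\xi_j''=\chi_j''=o(\mu)$ for $j=k$ and $j=l$. In
particular $\|\xi_k'\|=(1+o(1))\mu$, which is already a contradiction if $r=0$.
Let $\hat\Psi$ be the upper left block of $\Psi_{k,l}$. Then (\ref{A3}) gives
\begin{equation}\label{A4}
\xi_k'=\E[\hat\Psi^T\xi_l'|\cF_{k-1}]+o(\mu),\qquad
\chi_k'=\E[\hat\Psi^*\chi_l'|\cF_{k-1}]+o(\mu).
\end{equation}

\emph{Step 4: $\chi'$ follows the closed loop.} For $j=k,l$, (\ref{A1}) gives
\[
\|\chi_j'\|^2-\|\xi_j'\|^2=4\|X_j'\|^2+4\im\E[X_j'^*\xi_j']=4f_j+o(\mu^2).
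\]
With $f_l\le f_k$ and (\ref{A2}), we get
$\|\chi_l'\|^2\le\|\chi_k'\|^2+o(\mu^2)$. By (\ref{tri}), $\hat\Psi$ is an isometry
from $L^2(\cF_{k-1})$ into $L^2(\cF_{l-1})$. The second relation in (\ref{A4})
therefore yields
\begin{equation}\label{A5}
\|\chi_l'-\hat\Psi\chi_k'\|^2=\|\chi_l'\|^2-\|\chi_k'\|^2+o(\mu^2)=o(\mu^2).
\end{equation}

\emph{Step 5: a deterministic contraction links $\xi'$ and $\chi'$.} Let $t>0$
tend to $0$ so slowly that $\xi_l''/t=o(\mu)$. Put $D=\diag(I_r,tI)$ and
$\tilde P=D^{-1}(P_{N-l}-\re Z_0)D^{-1}$. Since $\im\tilde P\ge0$, the matrix
$(\tilde P-\ii I)(\tilde P+\ii I)^{-1}$ is a deterministic symmetric contraction.
It maps the first of the two vectors
\[
(\tilde P+\ii I)DX_l=(\chi_l'\,;\ \xi_l''/t+\ii tX_l''),\qquad
(\tilde P-\ii I)DX_l=(\xi_l'\,;\ \xi_l''/t-\ii tX_l'')
\]
to the second. Both lower components are $o(\mu)$. So its upper left block
$\Theta$ satisfies $\xi_l'=\Theta\chi_l'+o(\mu)$. Inserting this and (\ref{A5})
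into (\ref{A4}) gives
\[
\xi_k'=\E[\hat\Psi^T\Theta\hat\Psi|\cF_{k-1}]\,\chi_k'+o(\mu)
=\hat\cD^\tau(\Theta)\chi_k'+o(\mu).
\]
Thus $\|\xi_k'\|\le\mu/2+o(\mu)$, which contradicts Step 3. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{attr}(a)}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

The idea is to deform the data by rotations that keep $Z$ fixed and destroy the
relation in Lemma \ref{res}. Put $p=d+1\ge2$.

\medskip
\textbf{Lemma B.} \emph{Let $V\in\C^{pr\times r}$ satisfy $V^*V=I$, and suppose
that $V$ is not a complex multiple of a real matrix. For $O\in SO(pr)$, cut $OV$
into $r\times r$ blocks $V_0,\dots,V_d$. For a dense set of $O$, these blocks have
no common invariant subspace other than $0$ and $\C^r$, and
$\tr V_0\,\overline{\tr V_1}\notin\R$.}

\emph{Proof}. By Burnside's theorem, the first property means that the products
of the blocks, including the empty product, span all $r\times r$ matrices. So each
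property fails on an algebraic subset of the connected group $SO(pr)$. It
suffices to show that each holds somewhere.

The first property is the nonvanishing of some minor that is a complex polynomial
in $O$. Since $SO(pr)$ is Zariski dense in $SO(pr,\C)$, a complex $O$ will do.
Choose an invertible diagonal $V_0$ with distinct entries such that $V^TV-V_0^2$
is invertible, and write this matrix as $V_1^TV_1$. After multiplying $V_1$ on the
left by a generic orthogonal matrix, all its entries are nonzero. Then $V$ and
$\tilde V=(V_0;V_1;0;\dots;0)$ are injective, and $\tilde V^T\tilde V=V^TV$. By
Witt's theorem, an isometry between subspaces of a nondegenerate quadratic space
extends to the whole space \cite[Chapter XV]{Lang}. So $\tilde V=OV$ with
$O\in O(pr,\C)$. Changing the sign of a row of $V_1$ if necessary, we have
$\det O=1$. The invariant subspaces of $V_0$ are coordinate subspaces, and $V_1$
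preserves no proper nonzero one.

For the second property, let $o_a^T$ be the rows of $O$ and $v_a$ the columns of
$V$. The real matrices $\Omega_{ab}=\im(v_av_b^*)=-\Omega_{ba}^T$ have rank at most
$2$, and
\[
\im\big(\tr V_0\,\overline{\tr V_1}\big)=\sum_{a,b\le r}o_a^T\Omega_{ab}\,o_{r+b}.
\]
Suppose that this vanishes on $SO(pr)$. If $r=1$, the antisymmetric matrix
$\Omega_{11}$ is zero, so $V$ is a multiple of a real vector, a contradiction.

Let $r\ge2$ and fix $a\ne b$. Multiply the rows of $O$ by signs
$\epsilon_1,\dots,\epsilon_{pr}$ with product $1$, and average the identity with
weight $\epsilon_a\epsilon_{r+b}$. Only the term $o_a^T\Omega_{ab}o_{r+b}$
survives, except when $p=r=2$, where $-o_{r+a}^T\Omega_{ab}o_b$ survives as well.
In all cases, $o_a^T\Omega_{ab}o_{r+b}=0$ whenever $o_b\in\ker\Omega_{ab}$.

Fix such a unit vector $o_b$. Any orthonormal pair in $o_b^\perp$ can serve as
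$(o_a,o_{r+b})$, so the compression of $\Omega_{ab}$ to $o_b^\perp$ is scalar. It
is zero, because its rank is at most $2<pr-1$. Thus the range of $\Omega_{ab}$
lies in $\R o_b$. As $\dim\ker\Omega_{ab}\ge2$, we conclude that $\Omega_{ab}=0$.
So $v_av_b^*$ is real for all $a\ne b$, and again $V$ is a multiple of a real
matrix, a contradiction. \hfill$\square$

\medskip
Temporarily allow any real symmetric weight $M$ in place of $\diag(Q,R)$. The
quantities $W$, $K$, $\cR$ are then defined by (\ref{sq}), and (\ref{tri}) and
Lemma \ref{res} remain valid. Let $\mathcal P$ be the real vector space of data
$(\Lambda_\nu,M)$. Let $\cZ$ be the set of pairs consisting of data and an
admissible solution $Z$ for which $\pm1$ are not eigenvalues of $\cD$. This set
is semialgebraic. Its fibres over $\mathcal P$ are discrete because $I-\cD$ is
invertible, so $\dim\cZ\le\dim\mathcal P$.

\emph{Step 1: the points with $\rho(\cD)<1$ are dense in $\cZ$.} Take a point of
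$\cZ$. If $r=0$, it already has $\rho(\cD)<1$. Let $r\ge1$. A real change of state
coordinates and a real substitution $u\to u+K_1X$ preserve $\cZ$ and the spectrum
of $\cD$. So we may assume $Y=\diag(I_r,0)$ and $K=\ii K_2$ with $K_2$ real. Stack
the first $r$ rows of the $A_\nu$ into a matrix $\bA$, and those of the $B_\nu$
into $\bB$. Then
\[
\Pi(Y)=[\bA\ \bB]^T[\bA\ \bB],\qquad\bA+\ii\bB K_2=[V\ \ 0],\qquad
V=(\hat F_0;\dots;\hat F_d).
\]
By (\ref{sq}), the Riccati equation says that $M=\diag(Z,0)+L^TWL-\Pi(Z)$. The
right side is real if and only if
\begin{equation}\label{B1}
\bB^T\bB=\im W,\qquad\bB^T\bA=-(\re W)K_2,\qquad\bA^T\bA+K_2^T(\im W)K_2=Y .
\end{equation}
Hence any small change of $(\bA,\bB,W)$ that preserves (\ref{B1}), with $W$
symmetric, defines a new $M$ and a nearby point of $\cZ$ with the same $Z$ and $K$.
We make two such changes.

The first is needed only if $V=e^{\ii\phi}U$ with $U$ real. Then
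$\cD(Y)=e^{2\ii\phi}Y$, so $\sin\phi\cos\phi\ne0$. Since $p\ge2$, there is a real
isometry $U_1\in\R^{pr\times r}$ with $U^TU_1=0$. Define the symmetric matrix
\[
\Xi=\cot\phi\,\big[(\cos t-1)UU^T+\sin t\,(U_1U^T+UU_1^T)\big].
\]
Replace $W$ by $W-\bB^T\Xi\bB$, and replace $\bA$ by
\[
\bA+\Xi\bB K_2=\cos\phi\,[\,U\cos t+U_1\sin t\ \ \ 0\,].
\]
This preserves (\ref{B1}). For small $t\ne0$, the real and imaginary parts of the
new $V$ are linearly independent.

The second change replaces $(\bA,\bB)$ by $(O\bA,O\bB)$, with $O$ near $I$ chosen
by Lemma B. This also preserves (\ref{B1}). Suppose that the new point had
$\rho(\cD)\ge1$. In Lemma \ref{res} we would have $\mathcal S=\C^r$, so
$\hat\Delta$ would be invertible and
$\tr\hat F_\nu=\omega\,\overline{\tr\hat F_\nu}$ for all $\nu$. Then
$\tr\hat F_0\,\overline{\tr\hat F_1}$ would be real, contrary to the choice of $O$.

\emph{Step 2: dimension count.} For a nonempty semialgebraic set $S$, one has
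$\dim(\overline S\setminus S)<\dim S$ \cite[Proposition 2.8.13]{BCR}. By Step 1,
the part of $\cZ$ where $\rho(\cD)\ge1$ has dimension less than $\dim\mathcal P$.
So does its projection $\mathcal B\subset\mathcal P$.

The set $\mathcal B$ is invariant under the substitutions $u\to u+K_1X$. Every
datum whose control weight is invertible arises, by exactly one such substitution,
from a datum with block diagonal $M$. Hence $\mathcal B$ also meets the space of
data $(A_\nu,B_\nu,Q,R)$ in a set of positive codimension. This set lies in the
zero set of a nonzero polynomial $\pi$.

If $\pi(A_\nu,B_\nu,Q,R)\ne0$, then $\pi(A_\nu,B_\nu,Q_\lambda,R_\lambda)\ne0$ for
all but finitely many $\lambda$. By Proposition \ref{band}, the shifted data and
$Z(\lambda)$ form a point of $\cZ$ for all but finitely many $\lambda$. At the
values where both hold, $\rho(\cD_\lambda)<1$. \hfill$\square$

\end{document}
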